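# Replacing convex arc costs by small linear networks in integer flow problems

Claude

*Autonomous unpublished manuscript*

We show that an arc of capacity $U$ with a convex polynomial cost can be replaced, exactly at all integer flow values, by a network with linear costs whose size is polynomial in $\log U$, the degree and the length of the coefficients. A similar bound holds for every convex cost that is computed by small Boolean formulas and whose second differences form few monotone pieces. Hence the parametric function of the integer convex separable quadratic flow problem has a compact representation on every graph, although, as Tamir conjectured, it need not have one by polynomial pieces of bounded degree.

*Key words*: Convex cost flow problems, parametric flows, extended formulations, Boolean formulas.

## 1. Introduction

This work starts from a question of Tamir [15]. He proved that on a two-terminal series-parallel graph with $m$ arcs and convex separable quadratic costs, the least cost of a flow of value $q$ has at most $2m$ breakpoints as a function of $q$. He then asked whether the corresponding function for integer flows has any compact representation. He conjectured that polynomially many polynomial pieces of bounded degree do not suffice, and he described the further difficulties caused by cubic costs.

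Let $G=(V,E)$ be a directed graph with $m$ arcs, a source and a sink. Each arc $e$ has an integer capacity $u_e\le U$, where $U\ge2$, and a cost function $g_e$ on $\{0,\dots,u_e\}$. We assume that $g_e$ is convex, that is, its second differences
$$\Delta^2g_e(x)=g_e(x+1)-2g_e(x)+g_e(x-1)$$
are nonnegative. For an integer $q$ put
$$
\bar f(q)=\min\Big\{\sum_{e\in E}g_e(x_e):\ x\text{ is an integer flow of value }q,\ 0\le x\le u\Big\}. \tag{1.1}
$$

The textbook way to make (1.1) linear replaces $e$ by $u_e$ parallel arcs of unit capacity, which is exponential in the input length. Polynomial algorithms have therefore been designed for the convex problem itself. Minoux [14] and Hochbaum and Shanthikumar [11] use scaling. Végh [16] gave a strongly polynomial algorithm for fractional quadratic flows, and Chen et al. [6, Section 10] compute fractional convex flows to high accuracy in almost linear time.

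We show that the textbook transformation can be compressed exponentially for a wide class of costs. The arc is replaced by a small two-terminal network with linear costs and integer capacities, which reproduces $g_e$ exactly. The replacement depends on the arc alone, so a single linear cost network represents (1.1) for all $q$. We prove the following bounds.

- A convex polynomial of fixed degree $d\ge2$ needs $O(\log^{d-1}U)$ arcs, and the network is planar (Theorem 3.2).
- Suppose that the arguments and values of $g_e$ are integers with at most $L$ binary digits, that each digit of the value is given by a Boolean formula of size at most $L$, and that $\Delta^2g_e$ consists of $r$ monotone pieces. Then $rL^{O(1)}$ arcs suffice (Theorem 4.4 and Corollary 4.5). This covers polynomials whose degree is part of the input.

The replacing networks cannot be series-parallel, since those have only linearly many breakpoints [2]. Zadeh [18] found linear networks with exponentially many breakpoints. In the version of Disser and Skutella [7], when its perturbations are set to zero, successive units of flow cost $0,1,2,\dots$. This is in effect the case $d=2$ of Theorem 3.2, although it was built to prove hardness results.

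Our bridge operation is a network form of the reflections used in extended formulations [3, 13]. Bogomolov et al. [4] described the convex hull of the points $(x,x^2,\dots,x^d)$, $x=0,\dots,U$, as a projection of a polytope with $O(\log U)^{\lfloor d/2\rfloor}$ facets. This yields a small linear program for (1.1) when $d$ is fixed, but not a flow problem, and the bound is exponential in $d$. The simulation of Boolean circuits by flows goes back to [9]. Hrubeš [12] relates Boolean complexity to small perturbations of fixed nonnegative matrices, an idea akin to Lemma 4.3. We know of no earlier result giving Theorem 4.4, even with general linear programs in place of networks.

Section 2 collects the operations on networks that we use. Section 3 treats polynomials of fixed degree and answers Tamir's question. Section 4 proves the general theorem, and Section 5 lists open problems.

## 2. Composing linear networks

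A *linear network* $N$ is a directed multigraph with terminals $s$ and $t$. Each arc has a rational cost per unit of flow, and lower and upper flow bounds which are integers or infinite. The *size* of $N$ is its number of arcs. For real $q$, let $f_N(q)$ be the least cost of a flow of value $q$ from $s$ to $t$, with $f_N(q)=\infty$ if there is none. This function is convex and polyhedral. We call $N$ *planar* if it has a plane drawing with both terminals on the outer face.

We say that $N$ *realizes* a function $g$ on $\{0,\dots,U\}$ if $f_N$ is finite exactly on $[0,U]$ and $f_N-g$ is constant on $\{0,\dots,U\}$.

**Proposition 2.1.** *Let $G'$ be obtained from $G$ by replacing each arc $e$ by a linear network $N_e$ that realizes $g_e$. Then $f_{G'}(q)=\bar f(q)+C$ for all integers $q$, where $C$ is a constant. The amounts that an optimal integer flow of $G'$ sends through the networks $N_e$ solve (1.1).*

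**Proof.** The bounds of $G'$ are integral, so for a feasible integer $q$ some optimal flow is integral. The amounts $x_e$ sent through the networks $N_e$ by an integer flow are feasible in (1.1), and its cost in $N_e$ is at least $f_{N_e}(x_e)$. Conversely, every feasible solution of (1.1) extends to a flow in $G'$ of cost $\sum_e f_{N_e}(x_e)$. □

**Remark 2.2.** General bounds are only a convenience. Suppose that $N$ realizes $g$. For $q\in[0,U]$ there is an optimal flow in which the arcs that are neither at a bound nor at zero form a forest. So we may replace infinite bounds by $\pm B$, where $B$ is $U$ plus the sum of the absolute values of the finite bounds. The residual network of an optimal integer flow of value $0$ then has zero lower bounds, has at most twice as many arcs, and realizes $g$.

It is easier to work with second differences. For a nonnegative rational sequence $\mu$ on $\mathbb Z$ with finite support, put
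$$\Phi_\mu(q)=\sum_j\mu(j)\max\{q-j,0\},$$
so that $\Delta^2\Phi_\mu=\mu$. We say that $N$ *generates* $\mu$ if $f_N-\Phi_\mu$ is affine on $\mathbb R$. If $\mu$ agrees with $\Delta^2g$ on $\{1,\dots,U-1\}$, then $g$ is realized by $N$ in series with one arc having bounds $[0,U]$ and a suitable cost.

**Lemma 2.3.** (a) *If $N_i$ generates $\mu_i$ and $\omega_i\ge0$ is rational, then $\sum_i\omega_i\mu_i$ is generated by a network whose size is the sum of the sizes of the $N_i$. One extra arc adds a linear function to $f_N$, or translates its argument by an integer.*

(b) *If $N$ generates $\mu$ and $I$ is an interval of integers, then three extra arcs give a network generating $\mu\mathbf 1_I$.*

(c) *If $f_N$ is finite on $\mathbb R$ and all its slopes are at least $-c$, with $c$ rational, then four extra arcs give a network whose function is $f_N(|q|)+c|q|$.*

*These operations preserve planarity.*

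**Proof.** (a) Multiply the costs of $N_i$ by $\omega_i$ and join the networks in series. An unbounded arc in series adds a linear function. A parallel arc with bounds $[a,a]$ and cost $0$ translates the argument by $a$.

(b) Let $I=\{a,\dots,b\}$. Put an arc with bounds $[a,b]$ and cost $0$ in series with $N$. In parallel with the result, put an arc with bounds $[0,\infty)$ and cost $f_N(b+1)-f_N(b)$, and an arc with bounds $(-\infty,0]$ and cost $f_N(a)-f_N(a-1)$. By convexity it is optimal to send through $N$ the amount in $[a,b]$ nearest to $q$. The new function therefore equals $f_N$ on $[a-1,b+1]$ and is affine on each side of $[a,b]$.

(c) Take new terminals $s',t'$. Add the arcs $(s',s),(t',s)$ with cost $c$ and the arcs $(t,s'),(t,t')$ with cost $0$, all with bounds $[0,\infty)$. Thus $N$ is the middle branch of a Wheatstone bridge. A flow of value $q$ can send $y$ units through $N$ exactly when $y\ge|q|$. Its least cost is then $f_N(y)+cy$, which is nondecreasing in $y$.

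In each case the obvious drawing has the terminals on the outer face. □

## 3. Realizing polynomials of fixed degree

A *subcube* of $\{0,\dots,2^\nu-1\}$ is a subset obtained by prescribing some of the binary digits.

**Lemma 3.1.** *The indicator of a subcube is generated by a planar network of size $O(\nu+1)$.*

**Proof.** After splitting the subcube in two if necessary, we may assume that the units digit is prescribed. Let $I\subseteq\{1,\dots,\nu-1\}$ be the set of free positions, and put
$$\psi_I(q)=\sum_{\varepsilon\in\{-1,1\}^I}\Big|q-\sum_{k\in I}\varepsilon_k2^{k-1}\Big|.$$
Then $\frac12\Delta^2\psi_I$ is the indicator of an integer translate of the subcube. It suffices to obtain $\psi_I$ up to an additive constant.

Two opposite arcs with cost $1$ and bounds $[0,\infty)$ give $\psi_\emptyset(q)=|q|$. Otherwise let $k=\max I$ and $J=I\setminus\{k\}$. The function $\psi_I$ is even, and $\psi_J(y)=2^{|J|}y$ for $y\ge2^{k-1}$. Hence
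$$\psi_I(q)=\psi_J(|q|-2^{k-1})+2^{|J|}(|q|+2^{k-1}).$$
The slopes of $\psi_J$ are at least $-2^{|J|}$. By Lemma 2.3(a) and (c), five arcs lead from $\psi_J$ to $\psi_I$. □

**Theorem 3.2.** *Fix $d\ge2$. Every rational polynomial $g$ of degree at most $d$ that is convex on $\{0,\dots,U\}$ is realized by a planar linear network of size $O(\log^{d-1}U)$. The network can be constructed in polynomial time.*

**Proof.** The polynomial $\mu=\Delta^2g$ has degree at most $D=d-2$, and we may assume that it is nonzero. For the real part $\alpha$ of each of its complex roots, cut $\{1,\dots,U-1\}$ between $\lfloor\alpha\rfloor$ and $\lfloor\alpha\rfloor+1$. This leaves at most $D+1$ intervals, which can be found in polynomial time by root isolation.

Each interval is the union of two possibly overlapping intervals whose cardinalities are powers of two, and Lemma 2.3(b) removes the overlap. So it suffices to generate $\mu\mathbf 1_J$ for one such interval $J=\{a,\dots,b\}$, with $b-a=2^\nu-1$. We may assume that $\nu\ge1$ and that $\mu$ is positive somewhere on $J$.

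The constant $1$ is a nonnegative combination of $x-a$ and $b-x$. So is one of $\pm(x-\alpha)$, for each real part $\alpha$. The polynomial $\mu$ is a positive multiple of a product of such linear factors and of factors $(x-\alpha)^2+\beta^2$. Therefore
$$\mu(x)=\sum_{i=0}^D\gamma_i(x-a)^i(b-x)^{D-i},\qquad\gamma_i\ge0. \tag{3.1}$$
The polynomials on the right form a rational basis, so the $\gamma_i$ are rational and are found by solving a linear system.

For $x\in J$, let $z_0,\dots,z_{\nu-1}$ be the binary digits of $x-a$. Substitute
$$x-a=\sum_k2^kz_k,\qquad b-x=\sum_k2^k(1-z_k)$$
in (3.1) and expand. A product of factors $z_k$ and $1-z_k$ is zero or the indicator of a subcube. Thus $\mu\mathbf 1_J$ is a nonnegative combination of at most $(D+1)\nu^D$ indicators of translated subcubes. Lemmas 3.1 and 2.3(a) finish the proof. □

With Proposition 2.1, this gives a compact representation of $\bar f$ on all graphs.

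**Corollary 3.3.** *If the convex costs in (1.1) are rational polynomials of degree at most a fixed $d\ge2$, then $\bar f$ agrees, up to a constant, with the parametric function of a linear network of size $O(m\log^{d-1}U)$. The underlying graph of this network is planar if $G$ is.* □

Algorithms for linear costs now apply unchanged. For a network with $m'$ arcs and integer data bounded by $M'$, an optimal integer flow can be found with high probability in time $m'^{1+o(1)}\log^2M'$ [6]. On planar graphs, expected time $m'\log^{O(1)}(m'M')$ suffices [8].

**Corollary 3.4.** *Let the convex costs in (1.1) be integer polynomials of fixed degree, and let the coefficients and capacities be at most $M\ge2$ in absolute value. For a given $q$, problem (1.1) can be solved exactly, with high probability, in time $m^{1+o(1)}\log^{O(1)}M$. If $G$ is planar, it can be solved in expected time $m\log^{O(1)}(mM)$.*

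**Proof.** Each replacing network is built, with finite bounds, in time $\log^{O(1)}M$. Round the arc costs of $G'$ to multiples of a common power of two, finely enough that the cost of every feasible flow changes by at most $1/4$. After scaling, the data are integers with $\log^{O(1)}(mM)$ digits. An optimal integer flow for these data gives a solution of (1.1) of cost at most $\bar f(q)+1/2$. Since the costs in (1.1) are integers, this solution is optimal. □

The first part of the next statement shows that Theorem 3.2 is optimal for $d=2$. The second part proves Tamir's conjecture, even if the pieces may be arbitrary sets of integers. It uses the two-arc example of [15, Remark 2.1].

**Proposition 3.5.** (a) *A linear network realizing a strictly convex function on $\{0,\dots,U\}$ has at least $\log_2U$ arcs.*

(b) *Let $a,d\ge2$ be integers. Take two parallel arcs of capacity $a^2$ with costs $x_1^2$ and $(a-1)x_2^2$. If at every $q\in\{0,\dots,a^2\}$ the function $\bar f$ agrees with one of $r$ given polynomials of degree at most $d$, then $r>(a-1)/(d+1)$.*

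**Proof.** (a) Each of the $U$ distinct numbers $f_N(q+1)-f_N(q)$ is the cost of a simple augmenting path. Such a path is determined by its set of arcs.

(b) Sending $x$ units on the second arc costs
$$P_x(q)=\frac{a-1}{a}\,q^2+\frac1a(q-ax)^2.$$
An integer nearest to $q/a$ is an optimal choice of $x$. So $\{0,\dots,a^2\}$ splits into $a+1$ sets of at most $a$ elements each, on which $\bar f$ equals the distinct quadratics $P_0,\dots,P_a$. A polynomial of degree at most $d$ agrees with $P_x$ in at most $d$ points unless it equals $P_x$. Hence it agrees with $\bar f$ in at most $(d+1)(a+1)$ of the $a^2+1$ points. □

## 4. Realizing functions given by Boolean formulas

We now let the node potentials of a network evaluate a formula. This produces a prescribed Boolean perturbation of a quadratic function, at any chosen scale. We then assemble a general cost function from such perturbations.

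Formulas use negation and binary AND and OR. We rely on the following standard facts [17]. A formula of size $L$ can be converted in polynomial time to one of depth $O(\log L)$. The digits of sums and products of $L$-digit integers, and the outcomes of comparisons, have formulas of depth $O(\log L)$.

A *comparator circuit* starts with two wires, holding $0$ and a real parameter $\lambda$. Its $i$th comparator has two *operands* $\alpha_i,\beta_i$, each of which is the value of an earlier wire plus a rational constant. It creates two wires $i^+$ and $i^-$, holding the maximum and the minimum of the operands. Wires may be used repeatedly. Comparator $j$ *depends* on comparator $i$ if it uses a wire created by $i$ or by a comparator that depends on $i$.

Positive integer weights $w_i$ are *dominant* if each $w_i$ is at least the total weight of the comparators that depend on $i$. The *energy* of the circuit is
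$$\mathcal E(\lambda)=\sum_iw_i|\alpha_i-\beta_i|.$$
We write $f^*(\lambda)=\sup_q\{\lambda q-f(q)\}$ for the conjugate of $f$.

**Lemma 4.1.** *For a comparator circuit with dominant weights there is a linear network $N$, with five arcs per comparator, such that $f_N^*=\mathcal E$.*

**Proof.** The nodes are the wires, with $s$ holding $0$ and $t$ holding $\lambda$. For comparator $i$, add an arc $(i^-,i^+)$ with bounds $[w_i,w_i]$ and cost $0$. For each of its operands, say wire $v$ plus $c$, add an arc $(i^+,v)$ of cost $-c$ and an arc $(v,i^-)$ of cost $c$, both with bounds $[0,\infty)$.

The dual of the linear program defining $f_N^*(\lambda)$ is to minimize $\sum_iw_i(\pi_{i^+}-\pi_{i^-})$ subject to $\pi_s=0$, $\pi_t=\lambda$, and
$$\pi_{i^-}\le\pi_v+c\le\pi_{i^+}$$
for each operand of each comparator. The correct wire values are feasible and have objective value $\mathcal E(\lambda)$. It remains to show that they are optimal.

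We use backward induction on $i$. The claim is that, whatever values the earlier wires have, it is optimal to evaluate comparators $i,i+1,\dots$ correctly. By the induction hypothesis, assume that the comparators after $i$ are evaluated correctly from the chosen values of $\pi_{i^+}$ and $\pi_{i^-}$.

Raising $\pi_{i^+}$ by $\delta$ above its correct value increases the $i$th term by $w_i\delta$. It raises every later operand by an amount in $[0,\delta]$. So $|\alpha_j-\beta_j|$ changes by at most $\delta$, and only if $j$ depends on $i$. By dominance the objective does not decrease. The same argument applies to lowering $\pi_{i^-}$. □

For a given block length $\ell$, let $B_j$ denote the indicator of $\{\ell j,\dots,\ell j+\ell-1\}$. The next lemma lets a formula move such blocks.

**Lemma 4.2.** *For all $n\ge2$ and $D\ge1$ there is an integer $Q\ge3$, with $Q\le(2^Dn)^{O(1)}$, that has the following property. Let $h:\{0,\dots,2^n-1\}\to\{0,1\}$ be given by a formula of depth at most $D$ in the binary digits of its argument. Let $\eta\in\{0,1\}$ and $1\le\ell\le2^n$. Then*
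$$\sum_{x=0}^{2^n-1}\big(B_{2Qx+h(x)}+B_{2Qx+Q+\eta-h(x)}\big) \tag{4.1}$$
*is generated by a network of size $O(Q+n)$.*

**Proof.** We represent a number together with its negative, as is done for two-variable inequalities in [10]. Say that a function $z$ of $\lambda$ is *carried* if both $(\lambda+z)/2$ and $(\lambda-z)/2$ are available as operands. Initially $\lambda$ is carried. If $z$ is carried, so are $-z$ and $z+c$. A comparator of weight $w$ on the two operands of $z$ carries $|z|$ and contributes $w|z|$ to the energy.

*Step 1. Extracting the digits.* Using one comparator for each $k=n,\dots,0$, we carry
$$y_{n+1}=\lambda,\qquad p_k=y_{k+1}-2^k,\qquad y_k=2^k-|p_k|.$$
The weights $w_k$ of these comparators are chosen in Step 3.

Let $j<\lambda<j+1$, where the integer $j\in[0,2^{n+1})$ has binary digits $j_0,j_1,\dots$, and put $x=\lfloor j/2\rfloor$. By induction, $y_k$ is the distance from $\lambda$ to $2^{k+1}\mathbb Z$. It follows that:

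- $|p_k|$ has slope $2j_k-1$;
- $p_k\neq0$, and $p_k>0$ exactly when $j_k\ne j_{k+1}$;
- $|p_k|\ge y_0$ for $k\ge1$, because $|p_k|$ is the distance from $\lambda$ to an even integer.

*Step 2. Evaluating the formula.* Since $j_{n+1}=0$, the digit $j_k$ is the parity of the number of positive terms among $p_k,\dots,p_n$. So $h(x)$ is given by an AND–OR formula of depth $D+O(\log n)$ in statements "$p>0$", where $p=\pm p_k$ and $k\ge1$. Define
$$C(p)=\max\{-y_0,\min\{p,y_0\}\},$$
which equals $y_0\operatorname{sign}p$. Replace AND by min, OR by max, and the statement "$p>0$" by $\max\{C(p),-C(-p)\}$. We obtain a binary tree of min and max operations, with some sign changes, whose value is $z=(2h(x)-1)y_0$.

Consider an internal node of this tree at distance $i$ from the root, with arguments $\alpha,\beta$. Compare each of the two operands of $\alpha$ with each of the two operands of $\beta$, using four comparators of weight $5^i$. They carry $\max\{\alpha,\beta\}$ and $\min\{\alpha,\beta\}$, and their energy is
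$$5^i\big(|\alpha-\beta|+|\alpha+\beta|\big)=2\cdot5^i\max\{|\alpha|,|\beta|\}.$$

The last maximum is $|p|$ at the inner node of $C(p)$ or $C(-p)$. The outer nodes of $C(p)$ and $C(-p)$ have the same depth, and their two maxima add up to $|p|+y_0$. At every other node the maximum is $y_0$. Thus the energy of the tree is
$$v_0y_0+\sum_{k=1}^nv_k|p_k|, \tag{4.2}$$
with nonnegative integers $v_k$ that do not depend on $\lambda$. Their sum is half the total weight of the comparators of the tree.

Add a comparator of weight $1$ on $(\lambda+z)/2$ and $(\lambda-y_0)/2$. It contributes $h(x)y_0$. If $\eta=1$, add also a comparator of weight $1$ on $(\lambda+|p_0|)/2$ and $0$. Its contribution has slope $j_0$.

*Step 3. Choosing the remaining weights.* The total weight used in Step 2 is at most an integer $T=(2^Dn)^{O(1)}$ depending only on $n$ and $D$. Put $K=2T$, $Q=2K+1$, and
$$w_0=K+v_0,\qquad w_k=2^kK-v_k\quad(1\le k\le n).$$
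These weights are dominant. A tree comparator at depth $i$ has dependents of total weight at most $1+4\sum_{r<i}5^r=5^i$. For the comparators of Step 1 we have $w_k-\sum_{r<k}w_r\ge K-T=T$.

Using (4.2) and $y_0+|p_0|=1$, we get
$$\mathcal E(\lambda)=v_0+K\sum_{k=0}^n2^k|p_k|+h(x)y_0+\eta\,\frac{\lambda+|p_0|}2.$$
Its slope on $(j,j+1)$ is
$$\sigma_j=2Kj+(1-2j_0)h(x)+\eta j_0-K(2^{n+1}-1). \tag{4.3}$$

*Step 4. Forming the blocks.* Multiply all weights by $\ell$, and let $N_1$ be the network of Lemma 4.1. By Lemmas 3.1 and 2.3 there is a network $N_2$ of size $O(n)$ whose function is, up to a constant,
$$\frac1\ell\sum_{i=0}^{\ell2^{n+1}-1}\max\{q-i,0\}.$$

In general, for $r_0\le\dots\le r_{M-1}$, the conjugate of $\ell^{-1}\sum_i\max\{q-r_i,0\}$ is finite exactly on $[0,M/\ell]$ and has slope $r_i$ on $(i/\ell,(i+1)/\ell)$.

Join $N_1$ and $N_2$ in parallel, which adds their conjugates. The sum is finite exactly on $[0,2^{n+1}]$. For $i=\ell j+u$ with $0\le u<\ell$, its slope on $(i/\ell,(i+1)/\ell)$ is $\ell(\sigma_j+j)+u$. A proper polyhedral convex function is determined by its conjugate, so the parallel composition generates $\ell^{-1}\sum_jB_{\sigma_j+j}$. Multiply the costs by $\ell$ and translate by $\ell K(2^{n+1}-1)$. By (4.3), the result is (4.1). □

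**Lemma 4.3.** *Let $H:\mathbb Z\to\{0,1\}$ be given by a formula of depth $D$ in the binary digits of its argument modulo $2^n$, where $n\ge2$. Let $1\le\ell\le2^n$. There is a network of size $(2^Dn)^{O(1)}$ that generates a sequence $\mu$ with*
$$\mu(i)=4+(\Delta^2H)(\lfloor i/\ell\rfloor),\qquad0\le i<\ell2^n.$$
*In particular, $2q^2+H(q)$ is realized on $\{0,\dots,2^n-1\}$ by a network of size $(2^Dn)^{O(1)}$.*

**Proof.** For all integers $a,r$, the function $x\mapsto H(ax+r)$ and its complement have formulas of depth $D'=D+O(\log n)$. This bound does not depend on $a$ and $r$, because only their residues modulo $2^n$ matter. Take $Q$ from Lemma 4.2 for $n$ and $D'$.

For $r=-1,\dots,2Q-2$, let $h_r(x)=H(2Qx+r)$. Add the sequence (4.1) for $h=h_r$, $\eta=0$ to the sequence (4.1) for $h=1-h_r$, $\eta=1$, and translate by $\ell(r-Q)$. With $c=2Qx+r$, the four blocks belonging to $x$ are
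$$B_{c-Q}+B_{c-Q+1}+B_{c-H(c)}+B_{c+H(c)},$$
and this equals
$$B_{c-Q}+B_{c-Q+1}+2B_c+H(c)\,(B_{c-1}-2B_c+B_{c+1}).$$
As $x$ and $r$ vary, $c$ runs once through $-1,\dots,2^{n+1}Q-2$. For $0\le j<2^n$ this range contains $j-1,\dots,j+Q$. Hence the coefficient of $B_j$ in the total is $4+\Delta^2H(j)$. We have used $4Q$ networks of size $O(Q+n)$. The last assertion is the case $\ell=1$. □

Let $g:\{0,\dots,U\}\to\mathbb Z$ and $L\ge2$. We say that $g$ has *complexity at most $L$* if $U<2^L$, $|g|<2^L$, and the sign and each binary digit of $g(x)$ are given by formulas of size at most $L$ in the binary digits of $x$.

**Theorem 4.4.** *Let $g:\{0,\dots,U\}\to\mathbb Z$ be convex and of complexity at most $L$, and let $U$ have $n$ binary digits. Suppose that $\{1,\dots,U-1\}$ is partitioned into $r$ intervals, on each of which*
$$\max\Delta^2g\le\Big(1+\frac1{8n}\Big)\min\Delta^2g. \tag{4.4}$$
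*Then $g$ is realized by a linear network of size $rL^{O(1)}$. Given the formulas and the partition, the network can be constructed in time polynomial in $r$ and $L$.*

**Proof.** Let $I=\{\alpha,\dots,\beta\}$ be one of the intervals. By Lemma 2.3, it suffices to generate a sequence that agrees with $\Delta^2g$ on $I$ by a network of size $L^{O(1)}$. Put
$$\mu_0=\min_I\Delta^2g,\qquad\rho=(\Delta^2g-\mu_0)\mathbf 1_I,\qquad R=\max\rho.$$
Then $8nR\le\mu_0$ by (4.4). If $R=0$, Lemma 3.1 suffices, so assume that $R\ge1$.

Let $\varphi=\Phi_\rho$. This function vanishes for $q\le\alpha$ and is affine for $q\ge\beta$. For integers $\alpha\le q\le\beta+1$,
$$\varphi(q)=g(q)-g(\alpha)-(q-\alpha)\big(g(\alpha)-g(\alpha-1)\big)-\mu_0\binom{q-\alpha+1}2.$$
Thus on integers with $O(n)$ digits, the digits of $\varphi$ have formulas of depth $O(\log L)$.

We decompose $\rho$ by scales, using Chaikin's subdivision rule [5]. For $0\le k\le n$, sample $\varphi$ at the centres of the blocks of length $2^k$:
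$$a_k(j)=\varphi\Big(2^kj+\frac{2^k-1}2\Big),\qquad\rho_k(i)=4^{-k}(\Delta^2a_k)(\lfloor i/2^k\rfloor).$$
Then $\rho_0=\rho$, and $\rho_n$ equals a constant $\kappa\ge0$ on $\{0,\dots,2^n-1\}$. For a sequence $a$ define
$$Sa(2j)=\tfrac34a(j)+\tfrac14a(j-1),\qquad Sa(2j+1)=\tfrac34a(j)+\tfrac14a(j+1).$$
Direct substitution gives $(\Delta^2Sa)(j)=\frac14(\Delta^2a)(\lfloor j/2\rfloor)$. So the sequences $e_k=4^{-k}(Sa_{k+1}-a_k)$, $0\le k<n$, satisfy
$$(\Delta^2e_k)(\lfloor i/2^k\rfloor)=\rho_{k+1}(i)-\rho_k(i). \tag{4.5}$$

We claim that $0\le e_k\le R$. The number $Sa_{k+1}(j)$ is the height, at the centre of block $j$, of a chord of $\varphi$ over an interval of length $2^{k+1}$. Hence $4^ke_k(j)$ is the gap between this chord and $\varphi$, which is nonnegative. The endpoints of the interval are not integers, so it contains exactly $2^{k+1}$ integers. For each such integer $i$, the term $\rho(i)\max\{q-i,0\}$ contributes at most $R\,2^{k+1}/4$ to the gap. The other terms contribute nothing. So the gap is at most $4^kR$, as claimed.

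The values of $a_k$ and $a_{k+1}$ are multiples of $1/2$. Therefore $8\cdot4^k(R-e_k(j))$ is an integer between $0$ and $8\cdot4^kR$. Its binary expansion gives
$$R-e_k(j)=\sum_b\omega_{kb}H_{kb}(j),\qquad H_{kb}(j)\in\{0,1\},\qquad\sum_b\omega_{kb}\le2R,$$
with $O(L)$ positive weights $\omega_{kb}=2^b/(8\cdot4^k)$.

Each $e_k(j)$ is obtained from at most six values of $\varphi$ at integers. So for $-1\le j\le2^n$, the digit $H_{kb}(j)$ has a formula of depth $O(\log L)$ in the digits of $j$ modulo $2^{n+1}$. Only these values of $j$ are needed below.

Apply Lemma 4.3 to each of these formulas, with $n+1$ digits and $\ell=2^k$, and add the resulting sequences with the weights $\omega_{kb}$. Let $\Omega=\sum_{k,b}\omega_{kb}\le2nR$. By (4.5), the value of the sum at $0\le i<2^n$ is
$$4\Omega+\sum_{k=0}^{n-1}\big(\rho_k(i)-\rho_{k+1}(i)\big)=4\Omega+\rho(i)-\kappa.$$
The constant $\mu_0-4\Omega+\kappa$ is nonnegative, since $4\Omega\le8nR\le\mu_0$. By Lemma 3.1 we may add it on $\{0,\dots,2^n-1\}$. The result is $\mu_0+\rho$, which equals $\Delta^2g$ on $I$.

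We have used $O(nL)$ networks of size $L^{O(1)}$. All steps are explicit and involve numbers with $L^{O(1)}$ digits, which gives the time bound. □

**Corollary 4.5.** (a) *Let $g$ be convex and of complexity at most $L$. If $\{1,\dots,U-1\}$ splits into $r$ intervals on each of which $\Delta^2g$ is monotone, then $g$ is realized by a linear network of size $rL^{O(1)}$.*

(b) *Let $g$ be a polynomial of degree $d$ with integer coefficients of at most $b$ binary digits. If $g$ is convex on $\{0,\dots,U\}$, then it is realized by a linear network of size $(d+b+\log U)^{O(1)}$.*

**Proof.** (a) The second differences are integers in $[0,2^{L+2})$. Group the positive ones by powers of $1+1/(8n)$, and treat the zeros separately. This splits each monotone piece into $O(nL)$ intervals satisfying (4.4).

(b) Iterated sums and products of integers have formulas of polynomial size [1, 17]. Hence $g$ has complexity $(d+b+\log U)^{O(1)}$. The polynomial $\Delta^2g$ has at most $\max\{d,1\}$ monotone pieces. □

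**Example 4.6.** Condition (4.4) also tolerates rounding. Consider the queueing delay $x/(C-x)$ for an integer $C\ge3$, and let
$$g(x)=\lfloor2^bx/(C-x)\rfloor,\qquad0\le x\le U=C-1,$$
where $2^b\ge32nC^2$. Before rounding, the second differences are increasing, are at least $64n$, and vary by a factor of at most $C^3$. Split the domain into $O(n^2)$ intervals on which they vary by a factor of at most $1+1/(32n)$. Rounding changes each second difference by less than $2$, so $g$ is convex and (4.4) holds on these intervals. Division has formulas of polynomial size [1]. Thus $g$ is realized by a linear network of size $b^{O(1)}$.

## 5. Summary and concluding remarks

For the costs covered by Theorems 3.2 and 4.4, the integer convex cost flow problem reduces to a single linear cost flow problem, by a replacement made arc by arc. For quadratic costs this represents $\bar f$ with $O(m\log U)$ arcs, whereas a representation by polynomial pieces of bounded degree may need exponentially many pieces.

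The replacement also applies to separable convex integer programs with bounded variables and a totally unimodular constraint matrix. Regard a variable as the flow on a return arc from $t$ to $s$ in its replacing network. The original matrix and the incidence matrix of the network then share exactly one column. Every nonsingular square submatrix of the combined matrix is block triangular, with blocks taken from the two matrices. So total unimodularity is preserved.

Some bound on the complexity of $g$ is needed for a compact description. There are $2^{U-1}$ sequences of second differences with values in $\{8n,8n+1\}$. All of them satisfy (4.4) with $r=1$, and most need $\Omega(U)$ bits in any encoding. We have not been able to decide whether (4.4) is needed. Is every convex function of complexity at most $L$ realized by a linear network of size $L^{O(1)}$?

We also do not know whether formulas can be replaced by general circuits in Theorem 4.4. The weights in Lemma 4.2 grow exponentially with the depth, and the number of translates in Lemma 4.3 is proportional to them. Finally, for cubic costs a gap remains between the bounds $\Omega(\log U)$ and $O(\log^2U)$.
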